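# Accelerated gradient methods for weakly convex problems on the Grassmann and Stiefel manifolds and on manifolds with curvature bounded below

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu proved that two Nesterov-type methods on the Grassmann and Stiefel manifolds reach $\|\nabla f\|^2=O(L\Delta/N)$ in $N$ steps, under assumptions on the iterates. Here $L$ is a Lipschitz constant of the gradient and $\Delta$ is the initial gap. We separate the constant $L$ of the descent inequality from the constant $\ell$ of geodesic weak convexity on a sublevel set. An $L$-Lipschitz gradient always allows $\ell\le L$. A Nesterov-type method with predetermined momentum then achieves
$$\min_k\|\nabla f(X_k)\|^2=O\big(\sqrt{L\ell}\,\Delta/N+L\Delta/N^2\big)$$
on both manifolds, and on every complete manifold of nonnegative curvature. The constant is absolute and nothing is assumed about the iterates. If the sectional curvature is at least $-K$, an adaptive version finds an $\epsilon$-stationary point with
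$$O\Big(1+\Delta\epsilon^{-2}\sqrt{L\min\{L,\ \ell+\epsilon\sqrt K+\epsilon^2/\Delta\}}\Big)$$
evaluations. A new lower bound in hyperbolic space shows that this order is optimal for deterministic methods over this class of manifolds. The adaptive version also works with the Cayley transform, with $2$ in place of $\sqrt K$.

**Keywords:** Riemannian optimization, Grassmann manifold, Stiefel manifold, accelerated gradient, weak convexity, oracle complexity

**Mathematics Subject Classification** 65K05 · 90C26 · 90C48 · 90C60

## 1 Introduction

We study the problem
$$f^*=\min_{x\in\mathcal M}f(x),\tag{1}$$
where $f$ is differentiable and $\mathcal M$ is a complete connected Riemannian manifold. The main examples, for $p<n$, are the Stiefel manifold
$$\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\}$$
and the Grassmann manifold $\mathrm{Gr}(n,p)$ of $p$-dimensional subspaces of $\mathbb R^n$. Throughout, $Z_0$ is the initial point and $\Delta>0$ satisfies $f(Z_0)-f^*\le\Delta$.

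Zhu [25] carried the nonconvex accelerated gradient (AG) method of Ghadimi and Lan [10] over to these two manifolds. For an $L$-Lipschitz gradient, the result is
$$\min_{k\le N}\|\nabla f(X_k)\|^2\le cL\Delta/N.\tag{2}$$
Here $c=6$ for the exponential map on $\mathrm{Gr}(n,p)$, and $c=5$ for the Cayley transform on both manifolds. The iterates are assumed to stay in normal balls or in the range of the retraction. The Cayley result also assumes comparison inequalities for inverse retractions.

Bound (2) shows no benefit from momentum, since gradient descent satisfies it with $c=2$ [3]. The recent momentum method of Leggio and Scuppa [17] has the same order of complexity. Criscitiello and Boumal [6] obtain a faster rate, but require a Lipschitz Hessian.

In Euclidean space, momentum helps without any continuity of the Hessian. If $f$ is $\ell$-weakly convex, proximal point schemes replace $L$ in (2) by $\sqrt{L\ell}$ [4, 15], and this is optimal [5, 24]. Proximal schemes have also been studied on manifolds [19]. For geodesically convex functions, Riemannian acceleration is known under two-sided curvature bounds, with constants that depend on the size of the domain [14, 20]. In continuous time a lower curvature bound suffices [2]. Negative curvature can obstruct acceleration [11, 7, 8].

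We analyze the two-point Riemannian AG iteration used in [12, 22], with new momentum coefficients. There are three contributions.

1. On $\mathrm{Gr}(n,p)$, on $\mathrm{St}(n,p)$, and whenever the curvature is nonnegative, we improve (2) to $O(\sqrt{L\ell}\Delta/N+L\Delta/N^2)$ (Theorem 1 and Corollary 1). The bound does not involve the dimension, diameter, injectivity radius or an upper curvature bound. The iterates may cross cut loci.
2. We extend this to curvature at least $-K$ and to a class of retractions that includes the Cayley transform (Theorem 2). The price is one additional term of order $\epsilon^{-3/2}$. The method needs only $L$ and $\epsilon$.
3. We prove that the additional term $L^{1/2}K^{1/4}\Delta\epsilon^{-3/2}$ is unavoidable for deterministic methods in high-dimensional hyperbolic space, even for convex $f$ (Theorem 3). This determines the deterministic complexity over all manifolds with curvature at least $-K$, up to absolute constants (Corollary 2).

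To our knowledge these results are new. In the smooth lower bounds of [8] the costs of curvature and of accuracy add, whereas in Theorem 3 they multiply.

Several ideas are borrowed. Defining the momentum by a backward recursion and comparing with the last iterate come from the Euclidean convex methods OGM-G [13] and FISTA-G [16]. The alternative between a large decrease and a short trajectory is used in [18], and acceleration across successive small balls in [20]. Our main observation is that the gradient-norm argument can be written using only *upper* bounds on squared distances. These follow from a lower curvature bound alone.

The gain over (2) is of order $\min\{N,\sqrt{L/\ell}\}$. When $\ell$ is comparable to $L$, we recover the order of (2) without its assumptions on the iterates. Our optimality statement concerns the whole class of manifolds; we prove no lower bound on $\mathrm{Gr}(n,p)$ or $\mathrm{St}(n,p)$ individually.

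Section 2 collects the geometric tools and Section 3 states the algorithms. Section 4 proves the upper and lower bounds. Section 5 treats the Cayley transform and gives examples with $\ell\ll L$. Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic geometry

Write $d$ for the Riemannian distance. A *logarithm* of $u$ at $x$ is any $\xi\in T_x\mathcal M$ with $\exp_x\xi=u$ and $\|\xi\|=d(x,u)$. One always exists by completeness.

We use the canonical metrics of [9]. Give $O(n)$ the bi-invariant metric with $\|\Omega\|^2=\frac12\mathrm{Tr}(\Omega^\top\Omega)$ for skew-symmetric $\Omega$. The nonzero singular values of $\Omega$ come in pairs, so $\|\Omega\|_2\le\|\Omega\|$. The projections onto
$$\mathrm{St}(n,p)=O(n)/O(n-p),\qquad \mathrm{Gr}(n,p)=O(n)/(O(p)\times O(n-p))$$
are Riemannian submersions. By O'Neill's formula, both manifolds have nonnegative sectional curvature.

We need the following consequence of Toponogov's theorem, due to Zhang and Sra [23]. If the sectional curvature is at least $-K$, with $K\ge0$, and $\xi$ is any logarithm of $u$ at $x$, then for all sufficiently small $\eta\in T_x\mathcal M$,
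$$d(\exp_x\eta,u)^2\le d(x,u)^2-2\langle\xi,\eta\rangle+\big(1+\sqrt K\,d(x,u)\big)\|\eta\|^2.\tag{3}$$
Their coefficient of $\|\eta\|^2$ is $t\coth t$ with $t=\sqrt K d(x,u)$, and $t\coth t\le1+t$.

### 2.2 Retraction and inverse retraction

Let $R$ be a retraction [1] defined on all of $T\mathcal M$. By $R_x^{-1}(y)$ we mean a chosen vector $\eta$ with $R_x(\eta)=y$. It need not be defined for every pair $x,y$.

**Assumption 1** *The sectional curvature of $\mathcal M$ is at least $-K$, with $K\ge0$, and there is $a\ge0$ with the following properties.*

1. *Every curve $c(t)=R_x(t\eta)$ satisfies $\|\dot c\|\le\|\eta\|$ and $\|\ddot c\|\le a\|\eta\|^2$, where $\ddot c$ is the covariant acceleration.*
2. *If $2a\,d(x,y)\le1$, then $R_x^{-1}(y)$ is defined and $\|R_x^{-1}(y)\|\le(1+a\,d(x,y))\,d(x,y)$.*

*We put $b=\sqrt K+a$.*

The exponential map, with any choice of logarithm, has $a=0$. Section 5.1 shows that the Cayley transform on $\mathrm{Gr}(n,p)$ and $\mathrm{St}(n,p)$ satisfies the assumption with $a=2$.

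**Lemma 1** *Under Assumption 1, for all $x,u$, every logarithm $\xi$ of $u$ at $x$, and every $\eta\in T_x\mathcal M$,*
$$d(R_x(\eta),u)^2\le d(x,u)^2-2\langle\xi,\eta\rangle+\zeta\|\eta\|^2,\qquad\zeta=1+b\big(d(x,u)+\|\eta\|\big).\tag{4}$$

*Proof.* Let $c(t)=R_x(t\eta)$ and $h(t)=d(c(t),u)^2$ for $t\in[0,1]$. Let $\xi_t$ be a logarithm of $u$ at $c(t)$, with $\xi_0=\xi$. Then $\|\xi_t\|\le d(x,u)+\|\eta\|$. Since
$$c(t+s)=\exp_{c(t)}\big(s\dot c+\tfrac12s^2\ddot c+O(|s|^3)\big),$$
inequality (3) gives
$$h(t+s)\le h(t)-2s\langle\xi_t,\dot c\rangle+\zeta s^2\|\eta\|^2+O(|s|^3).$$
So the continuous function $h(t)-\zeta t^2\|\eta\|^2$ has nonpositive upper second symmetric derivative, and is therefore concave. Its right derivative at $0$ is at most $-2\langle\xi,\eta\rangle$. Evaluating at $t=1$ gives (4). □

## 3 Accelerated gradient algorithms

Both algorithms are built from epochs. For an epoch of length $m\ge1$, put $q_{m+1}=0$ and, for $k=m,\dots,1$,
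$$q_k=\sqrt{\Big(1+\frac1m\Big)\big(q_{k+1}^2+q_{k+1}+1\big)},\qquad\theta_k=\frac{q_{k+1}}{1+q_k}.\tag{5}$$

**Epoch$(Z,m)$.** Set $X_1=Y_0=Z$. For $k=1,\dots,m$, compute
$$Y_k=R_{X_k}\Big(-\frac1{2L}\nabla f(X_k)\Big)$$
and, if $k<m$,
$$\eta_k=R_{Y_k}^{-1}(Y_{k-1}),\qquad X_{k+1}=R_{Y_k}(-\theta_k\eta_k).$$
The epoch ends early if some $\eta_k$ is undefined. This cannot happen for $R=\exp$.

**Algorithm 1: Exponential-based AG method**

*Input:* $Z_0$, $L$, and an epoch length $m$. Take $R=\exp$.

For $t=0,1,\dots$, run Epoch$(Z_t,m)$ and set $Z_{t+1}=Y_m$.

**Algorithm 2: Retraction-based adaptive AG method**

*Input:* $Z_0$, $L$, and $\epsilon>0$. Set $Z=Z_0$ and $m=1$, and repeat the following steps.

1. Run Epoch$(Z,m)$. If some computed $X_k$ has $\|\nabla f(X_k)\|\le\epsilon$, return it.
2. Let $Y$ be a computed $Y_k$, $k\ge0$, with the least value of $f$.
3. If $f(Z)-f(Y)\ge(m+1)^2\epsilon^2/(500L)$, the epoch *succeeds*: set $Z\leftarrow Y$ and $m\leftarrow2m$. Otherwise it *fails*: keep $Z$ and set $m\leftarrow m/2$.

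Algorithm 1 has predetermined coefficients and uses no function values. Neither algorithm uses a vector transport. We will see that an epoch with $m=1$ never fails.

## 4 Convergence

We make two assumptions on $f$. Let $S=\{x\in\mathcal M\mid f(x)\le f^*+2\Delta\}$.

**Assumption 2** *There is $L>0$ such that, for all $x\in\mathcal M$ and $\eta\in T_x\mathcal M$,*
$$f(R_x(\eta))\le f(x)+\langle\nabla f(x),\eta\rangle+\tfrac L2\|\eta\|^2.\tag{6}$$

**Assumption 3** *There is $\ell\ge0$ such that, for all $x,u\in S$, some logarithm $\xi$ of $u$ at $x$ satisfies*
$$f(u)\ge f(x)+\langle\nabla f(x),\xi\rangle-\tfrac\ell2d(x,u)^2.\tag{7}$$

Inequality (6) is among the hypotheses of [25]. For $R=\exp$, an $L$-Lipschitz gradient implies both assumptions with $\ell=L$, and the best $\ell$ may be far smaller. By (6), every gradient step satisfies
$$f(Y_k)\le f(X_k)-\tfrac3{8L}\|\nabla f(X_k)\|^2.\tag{8}$$

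The first lemma concerns the coefficients (5). From now on, $M=m+1$.

**Lemma 2** *Let $A_0=1$, $A_k=A_{k-1}(1+1/q_k)$ and $w_k=A_k-A_{k-1}$ for $1\le k\le m$. Then $w_{k+1}\theta_k=w_k$ for $k<m$, and*
$$A_k\le2A_{k-1},\qquad w_k\le\frac{2A_k}{m-k+4},\qquad A_m\ge\frac{M^2}{58},\tag{9}$$
$$c_k:=A_{k-1}-A_k\theta_k^2-w_k(1+\theta_k)\ge\frac{A_k}{4M}.\tag{10}$$
*In particular, $\theta_k^2\le1-\frac1{4M}$.*

*Proof.* We have $q_m\ge1$ and $q_k\ge q_{k+1}+\frac12$, so $q_k\ge(m-k+2)/2$. Also
$$w_k=\frac{A_{k-1}}{q_k}=\frac{A_k}{1+q_k}.$$
This gives $w_{k+1}\theta_k=w_k$ and the first two bounds in (9). Substituting and using (5),
$$c_k=\frac{A_k}{(1+q_k)^2}\big(q_k^2-q_{k+1}^2-q_{k+1}-1\big)=\frac{A_kq_k^2}{(1+q_k)^2M}\ge\frac{A_k}{4M}.$$
Finally, $q^2+q+1=q^2\big(1+\frac1q\big)\big(1+\frac1{q(q+1)}\big)$. Multiplying the recursions in (5) therefore gives
$$\frac{M^2}4\le q_1^2=\Big(1+\frac1m\Big)^m\prod_{k=2}^m\Big(1+\frac1{q_k}\Big)\Big(1+\frac1{q_k(q_k+1)}\Big).$$
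Since $\sum_{j\ge2}\frac4{j(j+2)}=\frac53$, the right-hand side is at most $e^{8/3}A_m$, and $4e^{8/3}<58$. □

The next lemma is the core of the analysis. It says that an epoch of length $m$ achieves the guaranteed decrease of order $m^2$ gradient steps.

**Lemma 3** *Suppose that Assumptions 1–3 hold and $f(Z)\le f(Z_0)$. Run Epoch$(Z,m)$ and define $\rho\ge0$ by*
$$L\rho^2=f(Y_0)-\min_kf(Y_k),$$
*where the minimum is over the computed points, including $Y_0$. If*
$$8\ell M^2\le L\qquad\text{and}\qquad80\,b\rho M\le1,\tag{11}$$
*then the epoch is completed, all its points lie in $S$, and*
$$\|\nabla f(X_m)\|^2\le\frac{500L}{M^2}\big(f(Y_0)-f(Y_m)\big).\tag{12}$$

*Proof.* Write
$$F=\frac fL,\qquad F_k=F(Y_k),\qquad s_k=d(Y_k,Y_{k-1}),\qquad\gamma_k=\frac{\|\nabla f(X_k)\|}{2L},$$
and let $s_0$, $\eta_0$ and $\theta_0$ be zero. Put $\mu=\ell/(2L)$ and $\delta=b\rho$. By (11),
$$2M\mu+10\delta\le\frac1{4M}.\tag{13}$$

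*Step 1: an energy bound.* We show by induction that $Y_k$ is computed and that
$$F_k+s_k^2\le F_0.\tag{14}$$
This holds for $k=0$. Note that (14) implies $Y_k\in S$ and $s_k\le\rho$.

Assume (14) up to $k-1$. Since $as_{k-1}\le\delta$, the vector $\eta_{k-1}$ is defined and
$$\|\eta_{k-1}\|\le(1+\delta)s_{k-1}\le2\rho,\qquad\|\eta_{k-1}\|^2\le(1+3\delta)s_{k-1}^2.\tag{15}$$
Thus $X_k$ and $Y_k$ are computed.

For $k\ge2$, apply (6) at $Y_{k-1}$ to $-\theta_{k-1}\eta_{k-1}$ and to $\eta_{k-1}$, and add the results with weights $1$ and $\theta_{k-1}$. The gradient terms cancel. Using $F_{k-2}\ge F_0-\rho^2$ and (14), we get
$$\begin{aligned}
F(X_k)&\le F_{k-1}+\theta_{k-1}(F_{k-1}-F_{k-2})+\|\eta_{k-1}\|^2\\
&\le2F_{k-1}-(F_0-\rho^2)+2s_{k-1}^2\le F_0+\rho^2.
\end{aligned}$$
The final bound is trivial for $k=1$. Since $L\rho^2\le\Delta$, it shows that $X_k\in S$. Together with (8), it gives $\frac32\gamma_k^2\le2\rho^2$, so $\gamma_k\le2\rho$.

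Now let $u\in S$ satisfy $d(X_k,u)\le(m+2)\rho$. Take the logarithm $\xi$ of $u$ at $X_k$ provided by Assumption 3. Inequalities (7) and (8) give
$$F_k\le F(u)-\tfrac1L\langle\nabla f(X_k),\xi\rangle+\mu\,d(X_k,u)^2-\tfrac32\gamma_k^2.$$
Since $(m+4)\delta\le\frac1{32}$, Lemma 1 gives
$$d(Y_k,u)^2\le d(X_k,u)^2+\tfrac1L\langle\nabla f(X_k),\xi\rangle+\tfrac{33}{32}\gamma_k^2.$$
Adding the two,
$$F_k-F(u)\le(1+\mu)\,d(X_k,u)^2-d(Y_k,u)^2-\tfrac{15}{32}\gamma_k^2.\tag{16}$$
Take $u=Y_{k-1}$, for which $d(X_k,u)\le\theta_{k-1}\|\eta_{k-1}\|$. By (15),
$$F_k-F_{k-1}\le(\theta_{k-1}^2+\mu+4\delta)s_{k-1}^2-s_k^2-\tfrac{15}{32}\gamma_k^2.\tag{17}$$
The coefficient of $s_{k-1}^2$ is at most $1$ by Lemma 2 and (13). This proves (14).

*Step 2: distances to the last iterate.* Put
$$r_k=d(Y_k,Y_m),\qquad\tilde r_k=d(X_k,Y_m),\qquad D_k=r_k^2-r_{k-1}^2.$$
By Step 1, $r_k\le(m-k)\rho$ and $\tilde r_k\le(m+2)\rho$. So (16) applies with $u=Y_m$:
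$$F_k-F_m\le(\tilde r_k^2-r_k^2)+\mu\tilde r_k^2-\tfrac{15}{32}\gamma_k^2.\tag{18}$$

For $1\le k<m$, apply Lemma 1 at $Y_k$ to $-\theta_k\eta_k$ and to $\eta_k$, using the same logarithm of $Y_m$. In both cases $\zeta\le1+(m-k+2)\delta$. Adding with weights $1$ and $\theta_k$ and using (15),
$$\tilde r_{k+1}^2\le r_k^2+\theta_kD_k+\theta_k(1+\theta_k)\big(1+(m-k+6)\delta\big)s_k^2.$$
Subtract $r_{k+1}^2$ and multiply by $w_{k+1}$. Lemma 2 gives
$$w_{k+1}(\tilde r_{k+1}^2-r_{k+1}^2)\le w_kD_k-w_{k+1}D_{k+1}+\big(w_k(1+\theta_k)+6\delta A_k\big)s_k^2.$$
We also have $\tilde r_1^2-r_1^2=-D_1$, $D_m=-s_m^2$ and $\theta_m=0$. Summing,
$$\sum_{k=1}^mw_k(\tilde r_k^2-r_k^2)\le\sum_{k=1}^m\big(w_k(1+\theta_k)+6\delta A_k\big)s_k^2.\tag{19}$$

*Step 3: the cost of nonconvexity.* Let $W=\sum_{i=1}^mA_is_i^2$. The triangle inequality and (15) give $\tilde r_k\le(1+\delta)\sum_{i\ge k-1}s_i$. By the Cauchy–Schwarz inequality and (9),
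$$\sum_{k=1}^mw_k\tilde r_k^2\le(1+3\delta)W\sum_{i=1}^m\frac1{A_i}\sum_{k\le\min\{i+1,m\}}w_k\le(1+3\delta)\,2mW\le(2m+1)W.\tag{20}$$

*Step 4: summation.* Multiply (17) by $A_{k-1}$ and (18) by $w_k$, and sum over $k$. The left-hand side telescopes:
$$\sum_{k=1}^m\big(A_k(F_k-F_m)-A_{k-1}(F_{k-1}-F_m)\big)=F_m-F_0.$$
Inserting (19) and (20) on the right,
$$F_m-F_0\le-\frac{15}{32}\sum_{k=1}^mA_k\gamma_k^2-\sum_{k=1}^m\big(c_k-(2M\mu+10\delta)A_k\big)s_k^2.$$
The last sum is nonnegative by (10) and (13). Hence $\frac{15}{32}A_m\gamma_m^2\le F_0-F_m$. Now (12) follows from (9), since $4\cdot58\cdot\frac{32}{15}<500$. □

### 4.1 Convergence of Algorithm 1

**Theorem 1** *Let $\mathcal M$ be $\mathrm{Gr}(n,p)$, $\mathrm{St}(n,p)$, or any complete manifold of nonnegative sectional curvature. Suppose that Assumptions 2 and 3 hold with $R=\exp$. Let $m=1$ or $8\ell(m+1)^2\le L$. Then the points $X_k$ generated in $T\ge1$ epochs of Algorithm 1 lie in $S$ and satisfy*
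$$\min\|\nabla f(X_k)\|^2\le\frac{500L\Delta}{(m+1)^2T}.$$
*For $m=1$, the right-hand side can be replaced by $8L\Delta/(3T)$.*

*Proof.* For $m=1$, sum (8). Otherwise note that $b=0$, so the second condition in (11) holds automatically. By induction, Lemma 3 applies to every epoch, and $f(Z_{t+1})\le f(Z_t)$. Sum (12) over the $T$ epochs and use $f(Z_0)-f(Z_T)\le\Delta$. □

**Corollary 1** *In the setting of Theorem 1, given $N\ge1$, let*
$$m=\max\Big\{1,\ \min\big\{N,\ \lfloor\sqrt{L/(8\ell)}\rfloor-1\big\}\Big\},$$
*with $m=N$ if $\ell=0$. Then the first $N$ gradients evaluated by Algorithm 1 satisfy*
$$\min\|\nabla f(X_k)\|^2\le1000\,\Delta\max\Big\{\frac{\sqrt{8L\ell}}N,\ \frac L{N^2}\Big\}.$$

*Proof.* There are $T=\lfloor N/m\rfloor\ge N/(2m)$ complete epochs. Since $m(m+2)\le(m+1)^2$, the bound of Theorem 1 is at most $1000L\Delta/((m+2)N)$. Moreover, $m+2\ge\min\{N,\sqrt{L/(8\ell)}\}$. □

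### 4.2 Convergence of Algorithm 2

**Theorem 2** *Suppose that Assumptions 1–3 hold, and let*
$$\sigma=\min\{L,\ \ell+b\epsilon+\epsilon^2/\Delta\}.\tag{21}$$
*Algorithm 2 returns a point $X$ with $\|\nabla f(X)\|\le\epsilon$ after at most*
$$2+17000\,\frac{\sqrt{L\sigma}\,\Delta}{\epsilon^2}$$
*gradient evaluations. It uses at most one function value per gradient evaluation, in addition to $f(Z_0)$.*

*Proof.* Let $m_*$ be the largest power of two with $32\sigma m_*^2\le L$, or $m_*=1$ if there is none. Then
$$\sqrt{L/(128\sigma)}\le m_*\le\sqrt{L/\sigma}.$$

We first show that an epoch with $m\le m_*$ that does not terminate the algorithm succeeds. For $m=1$ this follows from (8). If $1<m\le m_*$, then $\sigma<L$. Since $M\le2m$, we get $8(\ell+b\epsilon)M^2\le L$. Suppose that the epoch fails. Then $\rho^2<M^2\epsilon^2/(500L^2)$, and so
$$80\,b\rho M\le\frac{80\,b\epsilon M^2}{\sqrt{500}\,L}<1.$$
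Lemma 3 applies and gives
$$\|\nabla f(X_m)\|^2\le\frac{500L^2\rho^2}{M^2}<\epsilon^2.$$
The algorithm would therefore have terminated, a contradiction.

Put $B=\sqrt{L\sigma}\Delta/\epsilon^2$. Each length below $m_*$ occurs at most once, so these lengths sum to at most $m_*-1$. Either $\sigma=L$ or $\sigma\Delta\ge\epsilon^2$, and in both cases $m_*-1\le B$.

The total decrease of $f$ is at most $\Delta$, so the successful epochs satisfy $\sum m^2\le500L\Delta/\epsilon^2$. Their total length is therefore
$$\Sigma_s\le B+\frac{500L\Delta}{m_*\epsilon^2}\le5658B.$$

A success increases $m$ by $m$, and a failure decreases it by $m/2$. If $\Sigma_f$ is the total length of the failed epochs, the current length is thus $m=1+\Sigma_s-\Sigma_f/2$. At any time, the cost including the current epoch is at most
$$\Sigma_s+\Sigma_f+m\le2+3\Sigma_s\le2+17000B.$$
In particular, the algorithm terminates. □

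For the Cayley transform on $\mathrm{Gr}(n,p)$ or $\mathrm{St}(n,p)$ we have $b=2$, and the count is
$$O\Big(1+\min\Big\{\frac{L\Delta}{\epsilon^2},\ \frac{\sqrt{L\ell}\,\Delta}{\epsilon^2}+\frac{\sqrt L\,\Delta}{\epsilon^{3/2}}+\frac{\sqrt{L\Delta}}\epsilon\Big\}\Big),$$
with a constant independent of $n$ and $p$.

### 4.3 Optimality

A deterministic first-order method knows the manifold and chooses each query from the values and gradients seen so far. We count the point that it returns as a query.

**Theorem 3** *Let $K,\epsilon>0$, $L\ge36\epsilon\sqrt K$ and $\Delta\sqrt K\ge9\epsilon$. Let $N$ be a positive integer with*
$$N<\frac1{96}\,\frac{L^{1/2}K^{1/4}\Delta}{\epsilon^{3/2}}.$$
*Consider any deterministic first-order method on the hyperbolic space of curvature $-K$ and dimension $4N+1$, started at $Z_0$. There is a smooth geodesically convex $f$, with $\mathrm{Hess}f\preceq L\,\mathrm{Id}$ and $f(Z_0)-f^*\le\Delta$, such that $\|\nabla f\|>\epsilon$ at each of the first $N$ queries.*

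*Proof.* Rescaling the metric replaces $(L,\epsilon)$ by $(L/K,\epsilon/\sqrt K)$, so we may take $K=1$. Use the half-space $\{(u,h)\mid u\in\mathbb R^{4N},\ h>0\}$ with metric $(|du|^2+dh^2)/h^2$, and let $Z_0=(0,1)$. Put
$$\kappa=\frac L{9\epsilon}\ge4,\qquad\Lambda=\frac\Delta{2\epsilon}-1,\qquad h_*=e^{-\Lambda}.$$
Let $Q(u)=(u-u_*)^\top H(u-u_*)$ be a quadratic with $\kappa^{-1}I\preceq H\preceq I$ and $Q(0)=1/\kappa$. It will be chosen in Step 3. Define
$$\Psi=\log h+\kappa\log\Big(1+\frac{Q(u)}{h^2}\Big),\qquad V=\log\Big(1+\frac{h_*^2}{h^2}\Big),\qquad f=2\epsilon(\Psi+V).$$

*Step 1: $f$ is admissible.* Along a unit-speed geodesic, let
$$v=\dot u/h,\qquad\nu=\dot h/h,\qquad x=(u-u_*)/h.$$
Then $|v|^2+\nu^2=1$ and $\dot x=v-\nu x$. The functions $1/h$ and $x$ are linear in the hyperboloid model, so each equals its own second derivative. In particular, $(\log h)''=-|v|^2$.

Put
$$\alpha^2=x^\top Hx,\qquad q=1+\alpha^2,\qquad E=v^\top Hv\le|v|^2.$$
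By the Cauchy–Schwarz inequality, we can write $x^\top Hv=\alpha\tau$ with $\tau^2\le E$. For $P=\frac12\log q$, direct expansion gives
$$\begin{aligned}
q^2P''&=q\,(\dot x^\top H\dot x+\alpha^2)-2(x^\top H\dot x)^2\\
&=q\,(E+\alpha^2|v|^2)+2\Big(\nu\alpha+\frac\tau2(\alpha^2-1)\Big)^2-\frac12\tau^2q^2.
\end{aligned}$$
The second line gives $P''\ge E/2\ge|v|^2/(2\kappa)$. The first gives $P''\le2$, because $\dot x^\top H\dot x\le(|v|+|\nu|\alpha)^2\le q$. As $\Psi=\log h+2\kappa P$, we obtain $0\le\Psi''\le4\kappa$.

Next, $V=\varphi(-\log h)$, where $\varphi(t)=\log(1+h_*^2e^{2t})$ satisfies $0\le\varphi'\le2$ and $0\le\varphi''\le1$. Hence
$$V''=\varphi''\nu^2+\varphi'|v|^2\in[0,2].$$
Thus $0\le f''\le2\epsilon(4\kappa+2)\le L$.

The minimum of $\Psi+V$ is $\log(2h_*)$, attained at $(u_*,h_*)$. Its value at $Z_0$ is at most $1+\log2$. Therefore $f(Z_0)-f^*\le2\epsilon(1+\Lambda)=\Delta$.

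*Step 2: a small gradient forces $Q$ to be small.* The convex function $\Psi$ equals $-t$ along the unit-speed geodesic $t\mapsto(u_*,e^{-t})$. Its gradient inequality, with $t\to\infty$, shows that $\|\nabla\Psi\|\ge1$ everywhere. Also
$$\|\nabla V\|=\frac{2h_*^2}{h^2+h_*^2}\le\frac25\qquad\text{for }h\ge2h_*.$$
So $\|\nabla f(u,h)\|\le\epsilon$ forces $h<2h_*$. It also forces
$$-\frac12\le h\,\partial_h(\Psi+V)\le1-\frac{2\kappa Q}{h^2+Q}.$$
Since $\kappa\ge4$, this gives $Q\le h^2/\kappa$. Consequently,
$$\|\nabla f(u,h)\|\le\epsilon\quad\Longrightarrow\quad Q(u)\le4h_*^2\,Q(0).\tag{22}$$

*Step 3: the choice of $Q$.* The value and gradient of $f$ at $(u,h)$ are determined by $h$, $Q(u)$ and $\nabla Q(u)$. We can therefore use the classical argument for quadratics [21].

Let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Define $(Ju)_i=u_i-\varrho u_{i+1}$, with $u_{4N+1}=0$, and put
$$Q_0(u)=\frac{|Ju-z|^2}{(1+\varrho)^2},\qquad z=z_1(1,\varrho,\dots,\varrho^{4N-1})^\top.$$
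Choose $z_1$ so that $Q_0(0)=1/\kappa$. The singular values of $J$ lie in $[1-\varrho,1+\varrho]$, so $Q_0$ has the required spectrum.

Let $\mathcal V_j$ be the span of the first $j$ coordinate vectors. Since $J^\top z\in\mathcal V_1$, every $u\in\mathcal V_j$ has $\nabla Q_0(u)\in\mathcal V_{j+1}$. Since $J\mathcal V_j\subset\mathcal V_j$, every $u\in\mathcal V_{2N}$ satisfies
$$\frac{Q_0(u)}{Q_0(0)}\ge\frac{\varrho^{4N}-\varrho^{8N}}{1-\varrho^{8N}}\ge\frac12\varrho^{4N}.\tag{23}$$

Take $Q(u)=Q_0(U^\top u)$, where the orthogonal matrix $U$ is built while the method runs. At query $k$, choose column $2k-1$ so that the queried $u$ lies in the span of the first $2k-1$ columns. Choose column $2k$ arbitrarily, subject to orthonormality. The answer to the query depends only on these $2k$ columns, so it is consistent with every completion of $U$.

All $N$ queries then have $U^\top u\in\mathcal V_{2N}$. If one of them has $\|\nabla f\|\le\epsilon$, then (22) and (23) give
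$$4N\log(1/\varrho)\ge2\Lambda-\log8\ge\frac\Delta{2\epsilon}.$$
But $\log(1/\varrho)\le2/(\sqrt\kappa-1)\le4/\sqrt\kappa$. Hence
$$N\ge\frac{\sqrt\kappa\,\Delta}{32\epsilon}=\frac{\sqrt L\,\Delta}{96\,\epsilon^{3/2}},$$
contrary to the hypothesis. □

We combine this with two Euclidean lower bounds from [5]. There are absolute constants $c,C>0$ such that, in sufficiently high dimension, every deterministic first-order method needs the following numbers of queries on some function with gap at most $\Delta$.

- At least $c\sqrt{L\Delta}/\epsilon$ queries, on a convex function with $L$-Lipschitz gradient.
- At least $c\sqrt{L\ell}\Delta/\epsilon^2$ queries, on a function with $-\ell I\preceq\nabla^2f\preceq LI$, provided that $\ell\le L$ and $\ell\Delta\ge C\epsilon^2$. This uses the nonconvex chain function of [5], scaled as in [24].

**Corollary 2** *Fix $L,\Delta,\epsilon>0$ and $\ell,K\ge0$. Consider all complete manifolds of any dimension with sectional curvature at least $-K$, and all $f$ satisfying Assumptions 2 and 3 with $R=\exp$. The worst-case number of queries that a deterministic first-order method needs to find a point with $\|\nabla f\|\le\epsilon$ is*
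$$\Theta\Big(1+\frac\Delta{\epsilon^2}\sqrt{L\min\{L,\ \ell+\epsilon\sqrt K+\epsilon^2/\Delta\}}\Big),$$
*with absolute implied constants.*

*Proof.* Theorem 2 with $b=\sqrt K$ gives the upper bound. For the lower bound, at least one query is always needed. Let $\sigma$ be as in (21).

If $\sigma\Delta\le\max\{3C,324\}\,\epsilon^2$, the convex Euclidean bound suffices. Otherwise $\epsilon^2/\Delta<\sigma/3$, so $\ell\ge\sigma/3$ or $\epsilon\sqrt K\ge\sigma/3$. In the first case, use the second Euclidean bound with weak convexity constant $\sigma/3$. In the second case, apply Theorem 3 with curvature $-K'$, where $\epsilon\sqrt{K'}=\sigma/36$. Then $K'\le K$, and both hypotheses on $L$ and $\Delta$ in that theorem hold. □

## 5 Implementation details

### 5.1 Computing geometric objects

On $\mathrm{Gr}(n,p)$, the exponential and logarithm are computed by thin singular value decompositions. The Stiefel logarithm has no known closed form in general, so the Cayley transform is the practical choice there.

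Represent a point by $O\in O(n)$, and a tangent vector $\eta$ by its horizontal lift $O\mathfrak A$, so that $\|\mathfrak A\|=\|\eta\|$. The Cayley retraction is the projection of $O\phi(\mathfrak A)$, where
$$\phi(\mathfrak A)=(I-\mathfrak A/2)^{-1}(I+\mathfrak A/2).$$
On $\mathrm{St}(n,p)$, whenever $I+X^\top Y$ is invertible, its inverse is [26]
$$R_X^{-1}(Y)=2Y(I+X^\top Y)^{-1}+2X(I+Y^\top X)^{-1}-2X.\tag{24}$$
On $\mathrm{Gr}(n,p)$, the inverse is obtained from a logarithm by replacing each singular value $\vartheta_i\in[0,\pi/2]$ by $2\tan(\vartheta_i/2)$. The retraction and these inverses cost $O(np^2)$ operations; see [25].

**Proposition 1** *On $\mathrm{Gr}(n,p)$ and $\mathrm{St}(n,p)$, the Cayley retraction satisfies Assumption 1 with $K=0$ and $a=2$.*

*Proof.* The curve $\bar c(t)=O\phi(t\mathfrak A)$ has body velocity
$$\Omega=\bar c^{-1}\dot{\bar c}=\mathfrak A(I-t^2\mathfrak A^2/4)^{-1},\qquad\dot\Omega=\tfrac t2\mathfrak A^3(I-t^2\mathfrak A^2/4)^{-2}.$$
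Comparing singular values gives $\|\Omega\|\le\|\eta\|$ and $\|\dot\Omega\|\le\frac12\|\eta\|^2$. In particular, the projected curve $c$ has speed at most $\|\eta\|$.

Split $\Omega=\Omega_h+\Omega_v$ into horizontal and vertical parts. A horizontal lift of $c$ is $\bar c\,g$, where $\dot g=-\Omega_vg$ and $g(0)=I$. Its body velocity is $g^{-1}\Omega_hg$. For a bi-invariant metric, covariant acceleration corresponds to the derivative of the body velocity. Therefore
$$\|\ddot c\|\le\|\dot\Omega_h+[\Omega_v,\Omega_h]\|\le\|\dot\Omega\|+2\|\Omega_v\|\|\Omega_h\|\le\tfrac32\|\eta\|^2.$$
This proves the first property.

On $\mathrm{Gr}(n,p)$, the second property follows from $2\tan(\vartheta/2)\le\vartheta(1+\vartheta)$ on $[0,\pi/2]$.

On $\mathrm{St}(n,p)$, let $r=d(X,Y)\le1/4$, and let $\xi$ be a logarithm of $Y$ at $X$. Then $Y=e^{\Xi}X$ and $\xi=\Xi X$ for a skew-symmetric $\Xi$ with $\|\Xi\|=r$. Tangent vectors satisfy $\|\cdot\|\le\|\cdot\|_F\le\sqrt2\|\cdot\|$, so
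$$\|Y-X\|_F\le\sqrt2\,r,\qquad\|Y-X-\xi\|_F\le r^2/\sqrt2.\tag{25}$$
In particular, $I+X^\top Y$ is invertible, and $\eta=R_X^{-1}(Y)$ is defined by (24).

With $\Gamma=O\mathfrak AO^\top$, we have $\eta=\Gamma X$ and $Y=\phi(\Gamma)X$. Equivalently,
$$\eta=(Y-X)-\tfrac12\Gamma(Y-X).$$
By (25), $\|\eta-\xi\|\le(r^2+r\|\eta\|)/\sqrt2$. Hence
$$\|\eta\|\le r\,\frac{1+r/\sqrt2}{1-r/\sqrt2}\le r(1+2r).\qquad\square$$

### 5.2 Problems with $\ell\ll L$

*The linear eigenvalue problem.* Let $f=\frac12\mathrm{Tr}(X^\top HX)$ on $\mathrm{Gr}(n,p)$ with $H\succeq0$, and take $\Delta=f(Z_0)-f^*$. Assumption 2 holds for the exponential map with $L=\|H\|_2$. We claim that Assumption 3 holds with $\ell=6f(Z_0)$, however large $\|H\|_2$ is.

Let $x,y$ be a pair of principal vectors of two subspaces in $S$, at angle $t\le\pi/2$. The corresponding column of the logarithm is $\frac t{\sin t}(y-x\cos t)$. Put $\phi_x=\frac12x^\top Hx$ and $\phi_y=\frac12y^\top Hy$. Both are at most $2f(Z_0)$, and $x^\top Hy\le\phi_x+\phi_y$. The pair therefore contributes to the first-order Taylor remainder at least
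$$-\Big(\frac t{\sin t}-1\Big)(\phi_x+\phi_y)-2(1-t\cot t)\phi_x\ge-\frac{t^2}4(\phi_x+\phi_y)-t^2\phi_x\ge-3f(Z_0)\,t^2.$$
Summing over the pairs proves the claim.

*Smoothed convex losses.* Let $f$ be the restriction to $\mathrm{St}(n,p)$ of a differentiable convex function on $\mathbb R^{n\times p}$ that is $G$-Lipschitz in the Frobenius norm. The second bound in (25) holds at every distance. Together with convexity, it gives Assumption 3 with $\ell=\sqrt2G$. For Huber or Moreau smoothings of a fixed Lipschitz convex loss, $\ell$ thus stays bounded while $L$ grows as the smoothing is removed.

## 6 Conclusions

On the Grassmann and Stiefel manifolds, Nesterov momentum improves the rate $L\Delta/N$ to $\sqrt{L\ell}\Delta/N+L\Delta/N^2$ for $\ell$-weakly convex objectives. No continuity of the Hessian and no assumption on the iterates is required. Positive curvature costs nothing in this bound. Negative curvature adds a term of order $\epsilon^{-3/2}$ to the complexity, and deterministic methods cannot avoid it in general.

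The absolute constants in our upper bounds are large and have not been optimized, and we report no numerical experiments. We leave open whether the extra term for the Cayley transform is necessary, and whether Theorem 3 extends to randomized methods.
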